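# Stepwise regression on unrelated time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation based indices let an analyst run stepwise regression on millions of public time series. We ask how good a model the procedure builds when none of the series is related to the target. Let the target and $N$ candidates be independent standard Gaussian random walks of length $n$, where $N\to\infty$ and $n/\log N\to\infty$. We prove that, for every fixed $k$, the residual sum of squares after $k$ steps is asymptotically $\lambda_k n^2/(4\log N)$, where $\lambda_k$ is the Christoffel function at zero of the Bures distribution. The sequence starts with $1,\ 3/5,\ 59/131$ and decays like $0.9066\,k^{-2/3}$. For the best subset of $k$ variables the constant is $1/k$. We prove corresponding laws for independent Gaussian series with a common covariance whose eigenvalues decay like $j^{-\alpha}$, $\alpha>1$. The exponent is then $2(\alpha-1)/(\alpha+1)$ for stepwise regression and $\alpha-1$ for best subsets.

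**Keywords:** stepwise feature selection, spurious regression, random walks, orthogonal polynomials

## 1 Introduction

Statisticians have known since Yule [19] that two unrelated time series can be strongly correlated. They also know that a long search through unrelated variables produces an impressive fit. An analyst who selects predictors from a large collection of public time series meets both effects at once.

Żogała-Siudem and Jaroszewicz [21] made such searches practical by implementing stepwise regression on top of a correlation based index. In their Eurostat example the procedure explains infant mortality by two of 164460 variables, one of which counts physiotherapists. They regard the link as indirect. To judge such a model one has to know what the procedure would have achieved with no link at all.

This paper answers that question for independent Gaussian series with a common power law spectrum, the main example being random walks. The number $k$ of selected variables is fixed, and the collection and the length of the series grow. We find the exact leading term of the residual sum of squares for every $k$. It is the solution of an extremal problem for polynomials. As a function of $k$ it decays with a smaller exponent than for the best subset, and this exponent stays below 2 however smooth the series are.

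To our knowledge the question has not been studied for $k\ge2$. The closest statistical result is due to Fan, Shao and Zhou [7], who found the distribution of the best spurious fit when the observations are independent. For uncorrelated candidates and $\log N$ much smaller than $n$, its $R^2$ is about $2k\log N/n$ and so tends to zero. For random walks it tends to one. The closest probabilistic results are those of Dereich [2] and Dereich and Lifshits [3] on the distance from a Gaussian path to the nearest of $N$ independent copies. Our case $k=1$ differs from their problem only by a free slope, and we regard it as essentially known.

The theory of spurious regression [5, 6, 10, 14] deals with regressors chosen in advance. Phillips [15] showed that $R^2$ tends to one as their number grows. The combined effect of persistence and searching was examined by simulation in [8].

We borrow several ideas. The best match in a random codebook is known to resemble a sample from a tilted distribution [1, 20]. Second moment arguments for sums of codewords appear in [18]. The link between iterative least squares and orthogonal polynomials goes back to [11]. Our main new step is to show that stepwise selection follows a noisy recursion which can still be solved exactly.

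As in [21], vectors are lowercase and matrices are bold uppercase. The Euclidean norm is $\|\cdot\|$, the transpose is $^\top$, and logarithms are natural. We write $a\sim b$ if $a/b\to1$. Limits of random quantities are in probability.

## 2 Unrelated time series. The null model

We subtract the sample mean from every series, which accounts for the intercept. After this, the target $y$ and the candidates $x_1,\dots,x_N\in\mathbb R^n$ are assumed to be independent mean zero Gaussian vectors with the same covariance matrix. Its eigenvalues are $\kappa_1\ge\kappa_2\ge\cdots$. We let $N\to\infty$ with $n/\log N\to\infty$. We assume that, for fixed $\alpha>1$ and $C_0$, and a scale $s=s(N)$,

$$\kappa_j\le C_0sj^{-\alpha}\ \text{ for all } j,\qquad \kappa_j\sim sj^{-\alpha}\ \text{ whenever } j\to\infty,\ j/n\to0. \tag{1}$$

The residual sums of squares will be measured in the unit

$$D(N)=\frac{2s\log N}{\alpha J^{\alpha}},\qquad\text{where } J=\frac2\pi\sin\Big(\frac\pi\alpha\Big)\log N. \tag{2}$$

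*Random walks.* The covariance of a centered walk with standard normal increments is the pseudoinverse of the Laplacian of a path. Hence $\kappa_j=1/(4\sin^2(\pi j/2n))$ for $j<n$, and (1) holds with

$$\alpha=2,\qquad s=\frac{n^2}{\pi^2},\qquad D(N)=\frac{n^2}{4\log N}.$$

The same values apply to a panel made of a fixed number of independent walks of equal length, centered separately, with $n$ observations in total.

## 3 Stepwise, stagewise and best subset regression

*Stepwise regression* [4] starts from the empty model and repeatedly adds the variable which gives the smallest residual sum of squares. We denote its choices by $x_{(1)},x_{(2)},\dots$ and the residual sum of squares after $k$ steps by $RSS_k$. Ties have probability zero.

*Stagewise regression*, in the terminology of [21], adds the variable with the largest absolute correlation with the current residual and then refits the model. Its first step is the same as that of stepwise regression.

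*Best subset regression* minimizes the residual sum of squares over all sets of $k$ variables. We denote the minimum by $RSS_k^*$.

## 4 The spurious fit of stepwise regression

This section contains the main results. Put

$$p=1+\frac1\alpha,\qquad q=1-\frac1\alpha,\qquad \gamma=\frac qp=\frac{\alpha-1}{\alpha+1},\qquad \xi_*=p^p(p-1)^{1-p}.$$

The *Raney distribution* $\mu$ with parameters $(p,q)$ is the probability measure on $[0,\xi_*]$ with moments

$$\int\xi^j\,d\mu(\xi)=\frac q{pj+q}\binom{pj+q}{j}, \tag{3}$$

see [9, 13]. For $\alpha=2$ it is, up to a dilation, the Bures distribution of random matrix theory [16]. Its *Christoffel function* at zero is

$$\lambda_k=\min\Big\{\int\psi^2d\mu:\ \psi\text{ a polynomial},\ \deg\psi<k,\ \psi(0)=1\Big\}. \tag{4}$$

Equivalently, $1/\lambda_k$ is the top left entry of the inverse of the $k\times k$ Hankel matrix of the moments (3). For example, $\lambda_1=1$ and $\lambda_2=3/(2\alpha+1)$.

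**Theorem 1.** *In the model of Section 2, $RSS_k/D(N)\to\lambda_k$ for every fixed $k\ge1$.*

**Theorem 2.** *For fixed $\alpha>1$ and $k\to\infty$,*

$$\lambda_k\sim\frac{\Gamma(1+\gamma)}{\Gamma(1-\gamma)}\,\xi_*^{\gamma}\,k^{-2\gamma}.$$

**Theorem 3.** *In the model of Section 2, $RSS_k^*/D(N)\to k^{1-\alpha}$ for every fixed $k\ge1$.*

The proofs are in the Appendix. The one of Theorem 1 shows that each selected variable is a smoothed copy of a combination of the target and the earlier variables, plus fresh noise. This gives a recursion resembling the conjugate gradient method, with noise added in every iteration. The noise leaves the orthogonal polynomial structure intact and changes the underlying measure into $\mu$.

The theorems also quantify the cost of greedy selection. The limit of $RSS_k/RSS_k^*$ grows with $k$ like $k^{(\alpha-1)^2/(\alpha+1)}$. To match the limiting error of the best $k$ variables, stepwise regression needs on the order of $k^{(\alpha+1)/2}$ steps.

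## 5 The case of random walks

We first evaluate the constants and then turn to the algorithm of [21].

### 5.1 An illustrative example

For $\alpha=2$ the moments (3), multiplied by $4^j$, are $1,2,10,64,462,3584,29172,\dots$ Theorem 2 becomes

$$\lambda_k\sim\frac{\Gamma(1/3)^2}{2^{4/3}\pi}\,k^{-2/3}\approx0.9066\,k^{-2/3}.$$

Table 1 shows that this approximation is already close for small $k$.

**Table 1.** Limits of the residual sum of squares in units of $n^2/(4\log N)$.

| $k$ | stepwise, $\lambda_k$ | $0.9066\,k^{-2/3}$ | best subset |
|---|---|---|---|
| 1 | $1$ | 0.907 | $1$ |
| 2 | $3/5=0.600$ | 0.571 | $1/2$ |
| 3 | $59/131\approx0.450$ | 0.436 | $1/3$ |
| 4 | $7737/20983\approx0.369$ | 0.360 | $1/4$ |

The total sum of squares of a centered walk has mean close to $n^2/6$. For a target of that size and $N=164460$, the leading term corresponds to $R^2\approx0.88$ with one variable and $R^2\approx0.93$ with two. These figures only indicate the magnitude, since we prove no error bound for finite $N$. In particular they are not a test of the example in [21], which is a panel of 32 short series.

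### 5.2 Stagewise regression and the index filter

The algorithm of [21] speeds up the second step as follows. It finds the stagewise choice $x'$, together with its correlations $c_r$ with the current residual and $c_1$ with $x_{(1)}$. By Theorem 1 of that paper, a variable can be discarded unless its absolute correlation with the residual or with $x_{(1)}$ is at least

$$\eta=\frac{|c_r|}{\sqrt{1-c_1^2+c_r^2}}. \tag{5}$$

**Theorem 4.** *For the random walks of Section 2, two steps of stagewise regression leave a residual sum of squares asymptotic to $\frac58D(N)$, against $\frac35D(N)$ for stepwise regression. Moreover $\eta\to\sqrt{3/11}$, and the expected fraction of variables which pass the filter in the second step is bounded away from zero.*

On such data the filter alone therefore reduces the expected number of models fitted in the second step by at most a constant factor.

## 6 Conclusions

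We have determined the leading term of the spurious fit of stepwise and best subset regression on independent Gaussian series with a common power law spectrum. For random walks the limiting errors decay like $k^{-2/3}$ and $k^{-1}$. The results take $N\to\infty$ first and do not cover models whose size grows at a prescribed rate with $N$. The exponent of stagewise regression also remains open.

## A Proof of Theorem 1

We first rescale the problem and then prove two lemmas. The first describes a single step, and the second solves the resulting recursion.

*Scaling.* Let $L=\log N$. Multiply all vectors by the constant $c_N$ for which their covariance $\mathbf K$ satisfies $\det(\mathbf I+\mathbf K)=N^2$. Put

$$\mathbf A=(\mathbf I+\mathbf K)^{-1},\qquad\mathbf T=\mathbf I-\mathbf A,\qquad\tau=\operatorname{tr}\mathbf T.$$

If the eigenvalues are multiplied by $aJ^\alpha/s$, then (1) and dominated convergence show that the log-determinant is asymptotic to

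$$J\int_0^\infty\log(1+au^{-\alpha})\,du=2a^{1/\alpha}L. \tag{6}$$

Hence $c_N^2s\sim J^\alpha$. The same argument, with the substitution $\theta=1/(1+u^\alpha)$, gives

$$\tau\sim\frac{2L}\alpha,\qquad\operatorname{tr}\mathbf K=O(L^\alpha),\qquad\frac{\operatorname{tr}\mathbf T^{j+1}}\tau\to\int\theta^jd\nu(\theta)\quad(j\ge0),$$

where $\nu$ is the $\mathrm{Beta}(q,1-q)$ distribution. Write $\langle f,g\rangle=f^\top g/\tau$ and $|f|^2=\langle f,f\rangle$. Since $\tau/c_N^2\sim D(N)$, we must show that the residual $r_k$ after $k$ steps satisfies $|r_k|^2\to\lambda_k$.

*Tilting.* Let $P$ be the law $\mathcal N(0,\mathbf K)$. Gaussian concentration gives $P(\|x\|>L^\alpha)\le N^{-2}$ for large $N$. For a vector $h$ let $P_h$ be the law $\mathcal N(\mathbf Th,\mathbf T)$. Completing the square gives

$$\frac{dP_h}{dP}(x)=N\exp\Big(-\frac\tau2\Delta(x,h)\Big),\qquad\Delta(x,h)=|x-h|^2-\langle h,\mathbf Ah\rangle. \tag{7}$$

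In terms of $e=x-\mathbf Th$,

$$\Delta(x,h)=|e|^2-2\langle e,\mathbf Ah\rangle-\langle h,\mathbf{AT}h\rangle. \tag{8}$$

Fix an integer $j_0\ge0$ and a bounded number of *test vectors* $g$ with $|g|=O(1)$. Call $e$ *$\zeta$-typical* if

$$\Big|\langle e,\mathbf T^je\rangle-\int\theta^jd\nu\Big|\le\zeta\ \ (0\le j\le j_0),\qquad|\langle e,g\rangle|\le\zeta\ \text{ for all test vectors}.$$

Under $P_h$ the vector $e$ has law $\mathcal N(0,\mathbf T)$, and $0\preceq\mathbf T\preceq\mathbf I$. By Bernstein's inequality and the Gaussian tail bound, for large $N$,

$$P_h(e\text{ is not $\zeta$-typical})\le\exp(-c(\zeta)\tau), \tag{9}$$

where $c(\zeta)>0$ does not depend on $h$.

*Frames.* Fix positive definite matrices $\mathbf G_0,\mathbf G_1$ and a sequence $\epsilon_N\to0$. Call $(f_0,\dots,f_m)$ a *regular frame* if all $\|f_i\|\le L^\alpha$ and the matrices $(\langle f_i,\mathbf Af_j\rangle)$ and $(\langle f_i,\mathbf{AT}f_j\rangle)$ are within $\epsilon_N$ of $\mathbf G_0$ and $\mathbf G_1$. The vectors $\mathbf Af_i$ are always included among the test vectors.

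Let $a^*$ minimize $a^\top\mathbf G_0a$ subject to $a_0=1$. Let $\ell$ be the minimum, and put $\sigma^2=a^{*\top}\mathbf G_1a^*$. Finally let

$$\operatorname{rss}(x)=\min\Big\{|z-\beta x|^2:\ \beta\in\mathbb R,\ z=\sum a_if_i,\ a_0=1\Big\}.$$

**Lemma 1.** *For every $\varepsilon>0$ there are $c,\delta>0$ such that the following holds for all large $N$ and every regular frame.*

*(a) $P(\operatorname{rss}(x)\le\ell+\varepsilon)\ge N^{-1+c}$.*

*(b) There is an exceptional set of $P$-measure at most $N^{-1-c}$ with the following property. If $x$ lies outside it and $\operatorname{rss}(x)\le\ell+\delta$, then $\operatorname{rss}(x)\ge\ell-\varepsilon$, the minimizers satisfy $\|a-a^*\|\le\varepsilon$ and $|\beta^2-\sigma^2|\le\varepsilon$, and $x-\mathbf Tz/\beta$ is $\varepsilon$-typical.*

*Proof.* For $\beta\neq0$ and $h=z/\beta$ we have

$$|z-\beta x|^2=\langle z,\mathbf Az\rangle+\beta^2\Delta(x,h). \tag{10}$$

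(a) Take $z=\sum a_i^*f_i$ and $\beta^2=\sigma^2/(1-2\zeta)$, with $\zeta>0$ small. By (8) and (9), $\Delta\to2\zeta$ under $P_h$. So the set $\{\zeta\le\Delta\le3\zeta\}$ has $P_h$-measure at least $1/2$. By (7) its $P$-measure is at least $\exp(\tau\zeta/2)/(2N)$. On this set (10) gives $\operatorname{rss}(x)\le\ell+3\zeta\beta^2+o(1)$.

(b) We may assume $\|x\|\le L^\alpha$. Below, $c_1',c_2',c_3'>0$ depend only on $\mathbf G_0,\mathbf G_1$ and $\alpha$.

*Step 1: a finite grid suffices.* Let $\mathbf A'=(\mathbf I+\mathbf K/2)^{-1}$, and define $\Delta'$ like $\Delta$ with $\mathbf A'$ in place of $\mathbf A$. Comparing eigenvalues,

$$\mathbf A+\tfrac12\mathbf{AT}\preceq\mathbf A'\preceq\mathbf I-\tfrac12\mathbf{AT}.$$

For $h=\sum b_if_i$ it follows that

$$\Delta\ge\Delta'\ge\tfrac12\langle h,\mathbf{AT}h\rangle-2\langle x,h\rangle\ge c_1'\|b\|^2-O(L^{2\alpha-1})\|b\|.$$

Thus $\Delta'\le1$ forces $\|b\|\le L^{2\alpha}$. In this range, round $b$ to a grid of mesh $L^{-5\alpha}$. This changes $\Delta$, $\Delta'$ and the quantities defining typicality by $o(1)$. The grid has only $N^{o(1)}$ points, so we can take union bounds over it.

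*Step 2: $\beta$ is not small.* For every $h$, the $P$-expectation of $\exp(-\tau\Delta'/4)$ equals $\det(\mathbf I+\mathbf K/2)^{-1/2}\le1$. Hence $P(\Delta'\le-4\alpha)\le N^{-2+o(1)}$. Outside a set of measure $N^{-2+o(1)}$ we therefore have $\Delta'\ge-5\alpha$ for all $h$ in the span of the frame. Then, for all admissible $z$ and all $\beta$, including $\beta=0$,

$$|z-\beta x|^2\ge\langle z,\mathbf A'z\rangle-5\alpha\beta^2\ge\ell+c_2'-5\alpha\beta^2.$$

Here we used $\mathbf A'\succeq\mathbf A+\mathbf{AT}/2$ and $\|a\|\ge1$. If $\operatorname{rss}(x)\le\ell+\delta$ with $\delta\le c_2'/2$, the minimizer has $\beta^2\ge c_3'$. By (10), $h=z/\beta$ then satisfies $\Delta(x,h)\le2\delta/c_3'$.

*Step 3: the noise is typical.* By (7), for every $h$, every event $E$ and every real $u$,

$$P(E\cap\{\Delta\le u\})\le N^{-1}\exp(\tau u/2)P_h(E).$$

Fix a small $\zeta>0$, and take $\delta\le\zeta$ so small that $3\delta/c_3'\le\min\{\zeta,c(\zeta/2)\}$. At each grid point apply the inequality twice. The first time $E$ is the whole space and $u=-\zeta/2$. The second time $E$ is the event that $e$ is not $\zeta/2$-typical and $u=3\delta/c_3'$, and we use (9). We conclude that, outside a set of measure $N^{-1-c}$, the minimizer has $|\Delta(x,h)|\le\zeta$ and its $e$ is $\zeta$-typical.

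*Step 4: the coefficients are nearly optimal.* Now (8) gives $\langle h,\mathbf{AT}h\rangle=1+O(\zeta+\zeta\|b\|)$. Since $\mathbf G_1$ is positive definite, $\|b\|=O(1)$ and $\langle h,\mathbf{AT}h\rangle=1+O(\zeta)$. Consequently

$$|x-h|^2\ge\langle h,\mathbf{AT}h\rangle-\zeta\ge\tfrac12,$$

so $\beta^2\le2\operatorname{rss}(x)=O(1)$. By (10), $\operatorname{rss}(x)=\langle z,\mathbf Az\rangle+O(\zeta)$. This gives $\operatorname{rss}(x)\ge\ell-O(\zeta)$. It also gives $\langle z,\mathbf Az\rangle\le\ell+O(\zeta)$, whence $\|a-a^*\|=O(\sqrt\zeta)$. Finally

$$\beta^2=\frac{\langle z,\mathbf{AT}z\rangle}{\langle h,\mathbf{AT}h\rangle}=\sigma^2+O(\sqrt\zeta).$$

Choosing $\zeta$ small proves the lemma. ∎

*The limiting recursion.* Consider finite sums $f=\psi_0(\theta)\hat y+\sum_{i\ge1}\psi_i(\theta)\hat e_i$, where the $\psi_i$ are polynomials and $\hat y,\hat e_1,\hat e_2,\dots$ are formal symbols. Equip them with the inner product $[\cdot,\cdot]$ for which

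$$[f,f]=\int\Big(\psi_0^2+(1-\theta)\sum_{i\ge1}\psi_i^2\Big)d\nu.$$

Multiplication by $\theta$ is symmetric and positive definite. For $k=1,2,\dots$ let $\hat z_k$ minimize $[z,z]$ over $z\in\hat y+\operatorname{span}(\hat x_1,\dots,\hat x_{k-1})$, and put

$$\ell_k=[\hat z_k,\hat z_k],\qquad\sigma_k^2=[\hat z_k,\theta\hat z_k],\qquad\hat h_k=\hat z_k/\sigma_k,\qquad\hat x_k=\theta\hat h_k+\hat e_k. \tag{11}$$

Each $\hat x_k$ contains a new symbol, so $\hat y,\hat x_1,\hat x_2,\dots$ are linearly independent.

**Lemma 2.** *$\ell_k=\lambda_k$ for all $k$.*

*Proof.* Write $\hat h_j=v_j\hat y-\sum_{i<j}W_{ij}\hat x_i$, where $v_j=1/\sigma_j$ and $\mathbf W$ is an infinite strictly upper triangular matrix. Power series in $\mathbf W$ are well defined, because each entry is a finite sum. The normal equations say that $[\hat h_j,\hat x_i]=0$ for $i<j$. In particular $u_j:=[\hat y,\hat h_j]=\ell_jv_j$.

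Substituting (11) and solving for the row vector $(\hat h_1,\hat h_2,\dots)$ gives

$$(\hat h_1,\hat h_2,\dots)=\big(\hat yv^\top-(\hat e_1,\hat e_2,\dots)\mathbf W\big)(\mathbf I+\theta\mathbf W)^{-1}.$$

The moments of $\nu$ yield the power series identities

$$\int\frac{d\nu}{1+\theta w}=(1+w)^{-q},\qquad\int\frac{(1-\theta)w}{1+\theta w}\,d\nu=(1+w)^{1-q}-1.$$

With $\mathbf Q=(\mathbf I+\mathbf W)^{1-q}$ we obtain

$$u^\top=v^\top(\mathbf I+\mathbf W)^{-q},\qquad[\hat e_i,\hat h_j]=-(\mathbf Q-\mathbf I)_{ij}. \tag{12}$$

We claim that $[\hat h_i,\hat x_j]=Q_{ij}$ for all $i,j$. For $j<i$ both sides vanish. For $j\ge i$ we have $[\hat h_i,\hat e_j]=0$, so the left side is $[\hat h_i,\theta\hat h_j]$. This is 1 when $j=i$. When $j>i$ it equals $[\hat x_i-\hat e_i,\hat h_j]=Q_{ij}$.

For $i<j$ we now compute $[\hat h_i,\hat h_j]$ in two ways. Expanding $\hat h_i$ gives $v_iu_j$, and expanding $\hat h_j$ gives $u_iv_j-(\mathbf{QW})_{ij}$. So the strictly upper triangular matrix $\mathbf M=\mathbf{QW}$ satisfies

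$$\mathbf M-\mathbf M^\top=uv^\top-vu^\top. \tag{13}$$

Its superdiagonal entries are $M_{j,j+1}=v_jv_{j+1}(\ell_j-\ell_{j+1})$, and they are nonzero. Indeed, $\ell_j=\ell_{j+1}$ would imply $\hat z_j=\hat z_{j+1}$, whereas $[\hat h_j,\hat x_j]=1$ and $[\hat h_{j+1},\hat x_j]=0$.

The power series $B(z)$ defined by $B=1+zB^p$ satisfies $B(z)^q=\sum_jz^j\int\xi^jd\mu$, see [9, Section 2]. Since $p+q=2$, the substitution $z=-w(1+w)^{1-q}$ gives $B=1/(1+w)$. Therefore the first identity in (12) reads

$$u^\top=\int\pi(\xi)^\top d\mu(\xi),\qquad\text{where }\pi(\xi)^\top=v^\top(\mathbf I+\xi\mathbf M)^{-1}.$$

The entry $\pi_j$ is a polynomial with $\pi_j(0)=v_j$. Its degree is exactly $j-1$, because the superdiagonal of $\mathbf M$ has no zeros.

Let $\mathbf C_0=\int\pi\pi^\top d\mu$ and $\mathbf C_1=\int\xi\,\pi\pi^\top d\mu$. Multiply $\pi^\top(\mathbf I+\xi\mathbf M)=v^\top$ on the left by $\pi$ and integrate. This gives $\mathbf C_0+\mathbf C_1\mathbf M=uv^\top$. Subtracting the transpose and using (13), we get

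$$(\mathbf C_1-\mathbf I)\mathbf M=\mathbf M^\top(\mathbf C_1-\mathbf I).$$

Row $i$ of the right side is a combination of the first $i-1$ rows of $\mathbf C_1-\mathbf I$. If those rows vanish, then row $i$ of $\mathbf C_1-\mathbf I$ is annihilated by $\mathbf M$. It then vanishes too, again because the superdiagonal has no zeros. By induction $\mathbf C_1=\mathbf I$.

Thus the $\pi_j$ are the orthonormal polynomials of $\xi\,d\mu$. The polynomial $\psi=\sigma_k\pi_k$ has $\psi(0)=1$ and is orthogonal in $L^2(\mu)$ to $\xi,\dots,\xi^{k-1}$. It is therefore the minimizer in (4), and

$$\lambda_k=\int\psi^2d\mu=\int\psi\,d\mu=\sigma_ku_k=\ell_k.\qquad∎$$

*Proof (of Theorem 1).* Change the sign of each selected variable so that its coefficient is positive at the moment it enters. Associate $y$ with $\hat y$ and $x_{(i)}$ with $\hat x_i$. We show by induction on $k$ that $|r_k|^2\to\ell_k$ for $k\ge1$, and that

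$$\langle f,\mathbf{AT}^jg\rangle\to[\hat f,\theta^j\hat g]\qquad\text{for } f,g\in\{y,x_{(1)},\dots,x_{(k)}\},\ j\ge0. \tag{14}$$

For $k=0$ this follows from $\mathbf{AK}=\mathbf T$ and Chebyshev's inequality.

Assume (14) for $k-1$. For a suitable $\epsilon_N$, the frame $(y,x_{(1)},\dots,x_{(k-1)})$ is regular with probability tending to one, with $\ell=\ell_k$ and $\sigma=\sigma_k$. Take the test vectors $\mathbf{AT}^jf_i$, $j\le j_0$. Fix $\varepsilon$, and let $\delta$ come from Lemma 1(b).

The frame depends on the candidates. We handle this by noting that deleting unselected candidates does not change the first $k-1$ steps.

First, apply Lemma 1(a) with $\delta$ in place of $\varepsilon$, and let $c$ be its constant. Fix a block of $\lceil N^{1-c/2}\rceil$ candidates. By symmetry, with probability $1-o(1)$ none of them is selected in the first $k-1$ steps. The frame then equals the one built without the block, which is independent of the block. Hence, with probability $1-o(1)$, some member of the block has $\operatorname{rss}\le\ell_k+\delta$.

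Second, if $x_i$ is not selected in the first $k-1$ steps, the frame equals the one built without $x_i$. So the probability that the frame is regular, and that $x_i$ is unselected and exceptional for it, is $o(1/N)$ uniformly in $i$. With probability $1-o(1)$ no unselected candidate is exceptional.

Lemma 1(b) therefore applies to $x_{(k)}$. As $\varepsilon$ and $j_0$ are arbitrary, $|r_k|^2\to\ell_k$. Moreover $x_{(k)}=\mathbf Th+e$, where the coefficients of $h$ in the frame converge to those of $\hat h_k$, and for all $i,j$,

$$\langle e,\mathbf{AT}^jf_i\rangle\to0,\qquad\langle e,\mathbf{AT}^je\rangle\to\int(1-\theta)\theta^jd\nu.$$

Expanding the inner products and comparing with (11) gives (14) for $k$. Lemma 2 completes the proof. ∎

## B Proof of Theorem 2

By [9, Proposition 2.1 and Corollary 2.5], $\mu$ has density $C_\gamma\xi^{\gamma-1}\phi(\xi)$, where $C_\gamma=\sin(\pi\gamma)/\pi$. The function $\phi$ is continuous on $[0,\xi_*]$ and positive on $[0,\xi_*)$, with $\phi(0)=1$. We use a standard localization argument, cf. [12].

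Let $\Lambda_k(a)$ be the minimum (4) for the weight $\xi^{\gamma-1}$ on $[0,a]$. The norms and endpoint values of Jacobi polynomials [17, Chapter IV] give

$$\Lambda_k(a)=a^\gamma\Bigg(\sum_{j<k}(2j+\gamma)\binom{j+\gamma-1}{j}^2\Bigg)^{-1}\sim a^\gamma\,\Gamma(\gamma)\Gamma(\gamma+1)\,k^{-2\gamma}.$$

Put $l=\lfloor\sqrt k\rfloor$ and $\omega(\xi)=(1-\xi/\xi_*)^l$. Multiplying the extremal polynomial of either problem by $\omega$ gives a competitor for the other. Hence, for $a<\xi_*$,

$$\lambda_k\le C_\gamma\Lambda_{k-l}(\xi_*)\sup_{[0,\xi_*]}\omega^2\phi,\qquad C_\gamma\Lambda_{k+l}(a)\le\lambda_k\sup_{[0,a]}\frac{\omega^2}{\phi}.$$

Both suprema tend to 1 as $k\to\infty$. Let $a\uparrow\xi_*$ and use $C_\gamma\Gamma(\gamma)=1/\Gamma(1-\gamma)$. ∎

## C Proof of Theorem 3

Use the scaling of Appendix A with $N^k$ in place of $N$, so that $L=k\log N$ and $\det(\mathbf I+\mathbf K)=N^{2k}$. Since $D(N^k)=k^{1-\alpha}D(N)$, we must show that the best residual satisfies $|r|^2\to1$. Condition on $y$. With probability tending to one, $(y)$ is a regular frame with $\ell=1$ and $\sigma^2=q$.

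*Lower bound.* The best subset minimizes $\operatorname{rss}(x)$ over $x=\sum_{i\le k}\omega_ix_{j_i}$, with distinct indices and a unit vector $\omega$. For fixed indices and fixed $\omega$, the vector $x$ has law $P$. By Lemma 1(b),

$$P(\operatorname{rss}(x)<1-\varepsilon)\le N^{-k(1+c)}.$$

By Markov's inequality and (6), after decreasing $c$,

$$P(\|x\|\le1)\le\exp(1)\det(\mathbf I+2\mathbf K)^{-1/2}\le N^{-k(1+c)}.$$

Take a union bound over all index tuples and all $\omega$ in an $L^{-4\alpha}$-net of the sphere. With probability $1-o(1)$ neither event occurs, and all candidates have norm at most $L^\alpha$. Moving $\omega$ to the nearest net point then changes the direction of $x$ by $O(L^{-3\alpha})$, and so changes $\operatorname{rss}(x)$ by $o(1)$. Hence $|r|^2\ge1-\varepsilon-o(1)$.

*Upper bound.* Fix a small $\zeta>0$. Let $h=y/\beta$ with $\beta^2=q/(1-2\zeta)$, so that $\langle h,\mathbf{AT}h\rangle\to1-2\zeta$. For a tuple $(x_1,\dots,x_k)$ put

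$$\tilde x=k^{-1/2}\sum_ix_i,\qquad\Phi=\frac{dP_h}{dP}(\tilde x).$$

Let $\mathbb Q$ be the law with density $\Phi$ with respect to $P^{\otimes k}$.

For a nonempty set $S\subseteq\{1,\dots,k\}$, let $\Phi_S$ be the $P^{\otimes k}$-conditional expectation of $\Phi$ given $(x_i)_{i\in S}$. Write $t=|S|/k$, $\ w=k^{-1/2}\sum_{i\in S}x_i$ and $\mathbf K_t=\mathbf I+(1-t)\mathbf K$. Gaussian integration gives

$$\log\Phi_S=\frac12\log\frac{\det(\mathbf I+\mathbf K)}{\det\mathbf K_t}+\frac\tau2\Big(\langle h,\mathbf Ah\rangle-|\mathbf K_t^{-1/2}(w-h)|^2\Big).$$

By concavity of the logarithm, the first term is at most $|S|\log N$.

Under $\mathbb Q$ the vector $\tilde x$ has law $P_h$, and given $\tilde x$ the vector $w$ has law $\mathcal N(t\tilde x,\,t(1-t)\mathbf K)$. So $w-h$ is Gaussian with mean $-\mathbf A\mathbf K_th$ and covariance $t\mathbf T\mathbf K_t$. Since $\mathbf A\mathbf K_t=\mathbf I-t\mathbf T$, the quantity $|\mathbf K_t^{-1/2}(w-h)|^2$ has mean

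$$\langle h,\mathbf Ah\rangle-t\langle h,\mathbf{AT}h\rangle+t=\langle h,\mathbf Ah\rangle+2t\zeta+o(1).$$

Its variance is $O(1/\tau)$. The case $t=1$ shows that $\Delta(\tilde x,h)\to2\zeta$ under $\mathbb Q$. Hence there is $c>0$ for which the event

$$G=\big\{\Delta(\tilde x,h)\le3\zeta,\ \text{ and }\Phi_S\le N^{|S|-c}\text{ for all }S\ne\emptyset\big\}$$

has $\mathbb Q(G)\to1$.

Split the candidates into $k$ groups of size $N'=\lfloor N/k\rfloor$. Let $Z$ be the sum of $\Phi\mathbf 1_G$ over the tuples with one member from each group. Then $\mathbb EZ=N'^k\,\mathbb Q(G)$.

At most $N'^{2k-|S|}$ pairs of tuples agree exactly in the positions $S$. For $S=\emptyset$ each pair contributes at most 1 to $\mathbb EZ^2$. For other $S$ it contributes at most $\mathbb E[\Phi\mathbf 1_G\Phi_S]\le N^{|S|-c}$. Thus $\mathbb EZ^2\le(1+o(1))N'^{2k}$, and

$$\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1.$$

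By (10), a tuple in $G$ gives $|r|^2\le1+3\zeta\beta^2+o(1)$. Let $\zeta\to0$. ∎

## D Proof of Theorem 4

We return to the scaling of Appendix A. Here $\nu$ is the arcsine law and $\sigma_1^2=1/2$. The first residual is $r_1=y-\beta_1x_{(1)}$, with $\beta_1\to\sigma_1$ and $|r_1|^2\to1$. It corresponds in (14) to $(1-\theta)\hat y-\sigma_1\hat e_1$. Hence $(r_1)$ is a regular frame with probability tending to one, and its value of $\ell$ is

$$\int\Big((1-\theta)^2+\tfrac12(1-\theta)\Big)d\nu=\frac58.$$

The stagewise choice $x'$ minimizes $\operatorname{rss}$ for this frame. Apply Lemma 1 as in the proof of Theorem 1, with the additional test vector $x_{(1)}/|x_{(1)}|$. We get $c_r^2\to3/8$ and

$$x'=\mathbf Tr_1/\beta+e,\qquad\langle e,x_{(1)}\rangle=o(|x_{(1)}|),$$

where $\beta^2$ tends to a positive limit. Since $|\beta x'|^2\to3/8$, the norm $|x'|$ stays away from zero.

The largest eigenvalue of $\mathbf K$ has order $L^2$, so $|y|\to\infty$. As $|r_1|$ is bounded, $|x_{(1)}|\to\infty$ and $\operatorname{cor}(x_{(1)},y)\to1$. Because $r_1$ is orthogonal to $x_{(1)}$, (14) gives

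$$\langle\mathbf Tr_1,x_{(1)}\rangle=-\langle\mathbf Ar_1,x_{(1)}\rangle=O(1).$$

It follows that $c_1\to0$. After refitting, the residual has squared norm $|r_1|^2\big(1-c_r^2/(1-c_1^2)\big)\to5/8$, and (5) gives $\eta^2\to3/11$.

We have $\sqrt{3/11}<0.53$. So, with probability tending to one, every variable with $|\operatorname{cor}(x_i,y)|>0.53$ passes the filter through its correlation with $x_{(1)}$. The correlation of two independent walks converges in law to that of two independent Brownian paths [14]. The latter exceeds $0.53$ with positive probability, because Wiener measure has full support. This bounds the expected fraction from below. ∎
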